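\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\e}{\varepsilon}
\begin{document}

\begin{center}
{\Large\bf On the varextropy of sums of i.i.d.\ random variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Let $S_r$ be the sum of $r$ i.i.d.\ random variables with a bounded, compactly supported density. For every $R$ we determine the joint range of the scale-free varextropies $VJ(S_r)/J^2(S_r)$, $r=1,\dots,R$. The first can be any nonnegative number, the others any positive numbers, and there is no relation among them. The same holds for the varentropies. The reason is that, up to rearrangement, dilation and a factor arbitrarily close to one, the first $R$ convolution powers of a step density can be chosen independently of each other. We also show that, after rearrangement and dilation, they can approximate any $R$ bounded, compactly supported densities, in $L^1$ and in all R\'enyi entropies of order in $(0,3)$. For $r\le3$ all positive orders are covered. In contrast, the scale-free varextropy of a difference of two i.i.d.\ variables, when defined, is at least $(4/3)^{1/6}-1$.

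\section{Introduction}
Let $X$ have density $f$, and put $I_\alpha(f)=\int f^\alpha$. The entropy and the varentropy of $X$ are the mean and the variance of its information content,
\[
H(X)=E[-\log f(X)],\qquad VE(X)=\mathrm{Var}[-\log f(X)].
\]
The extropy of Lad, Sanfilippo and Agr\`o \cite{Lad} and the varextropy of Vaselabadi et al.\ \cite{Vas} are
\[
J(X)=-\tfrac12I_2(f),\qquad VJ(X)=\tfrac14\mathrm{Var}[f(X)]=\tfrac14\{I_3(f)-I_2(f)^2\}.
\]
Varextropy depends on the unit of measurement, whereas varentropy does not. We therefore work with
\begin{equation}
v(X)=v(f)=\frac{VJ(X)}{J^2(X)}=\frac{I_3(f)}{I_2(f)^2}-1,
\end{equation}
which is the varextropy in the unit for which $J(X)=-1$.

Goodarzi and Zamini \cite{GZ} estimate varextropy and use it to measure departure from uniformity, comparing their tests with tests based on varentropy. Both $v$ and $VE$ depend only on the \emph{shape} of $f$, by which we mean its decreasing rearrangement up to dilation. Both vanish exactly when $X$ is uniform on some set of finite measure.

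We ask how these measures behave when observations are added or averaged. Write $S_r=X_1+\dots+X_r$ for a sum of independent copies of $X$. If $f$ is bounded and compactly supported, the local limit theorem gives $v(S_r)\to2/\sqrt3-1$, the normal value. The entropy of $S_r/\sqrt r$ approaches its limit monotonically \cite{ABBN}, and eventual monotonicity of R\'enyi entropies is discussed by Bobkov and Marsiglietti \cite{BM}. One might thus expect lower bounds for $v(S_r)$, or inequalities between its values at different $r$.

The closest earlier work concerns $r=2$. Martin and O'Bryant \cite{MO} conjectured that the ratio $Q=I_2(f*f)/\|f*f\|_\infty$ stays away from $1$. After a series of numerical examples, including \cite{MV} and \cite{BL}, Crmari\'c, Kova\v c and Rup\v ci\'c \cite{CKR} proved that its supremum is $1$. Since $1+v(S_2)\le1/Q$, their theorem gives $\inf v(S_2)=0$. That result treats one sum and one shape, the uniform one. Here we treat any finite number of sums at once, with different prescribed shapes. For every $R$ we prove the following.
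\begin{itemize}
\item Over all bounded, compactly supported densities, the range of the vector $(v(S_1),\dots,v(S_R))$ is exactly $[0,\infty)\times(0,\infty)^{R-1}$. The same is true for varentropy (Theorem \ref{range}).
\item Given step densities $f_1,\dots,f_R$, there is one step density $f$ such that, for every $r\le R$, the convolution power $f^{*r}$ is at most $(1+\e)f_r^{*r}$ after rearrangement and dilation (Theorem \ref{indep}).
\item Any $R$ bounded, compactly supported densities can be approximated simultaneously by the shapes of $S_1,\dots,S_R$, with convergence of $I_\alpha$ for $0<\alpha<3$. If $r\le3$, or if the $r$th target has at most two positive values, all $I_\alpha$ and the supremum converge (Theorem \ref{shapes}).
\end{itemize}
The case of a uniform target at $r=2$ is the theorem of \cite{CKR}. Our main tool is a coloured set in which a sum of fewer than $r$ elements determines their colours, while a sum of $r$ elements is almost independent of them.

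Section 2 contains four constructions. Section 3 combines them to prove the results above. Section 4 shows that differences behave otherwise, and Section 5 lists what remains open.

\section{Constructions of i.i.d.\ sums}
\subsection{Notation}
We use densities on $\R$, on discrete abelian groups and on their products, with respect to Lebesgue and counting measure. The measure of a set $B$ is $|B|$. The definitions of $I_\alpha$, $v$ and $VE$ apply to all these densities. A \emph{step density} is a right-continuous, piecewise constant density on $\R$ with finitely many jumps.

Let $p^\downarrow$ be the decreasing rearrangement of $p$ on $(0,\infty)$, and define
\[
\Delta(p,g)=\inf\{C:\ \text{for some }\lambda>0,\ \lambda p^\downarrow(\lambda x)\le Cg^\downarrow(x)\text{ for all }x>0\}.
\]
The inequality in this definition is equivalent to
\begin{equation}\label{crit}
|\{p>Ct/\lambda\}|\le\lambda|\{g>t\}|\qquad\text{for all }t\ge0.
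\end{equation}
In particular, $\Delta(p,g)\le C$ if $p$ is at most $C$ times an equally weighted average of disjointly supported translates of a dilate of $g$. We have $\Delta(p,g)\le\Delta(p,h)\Delta(h,g)$. For a uniform target we write
\[
\kappa(p)=\Delta(p,1_{[0,1)})=\|p\|_\infty\,|\{p>0\}|.
\]

\begin{lem}\label{cont}
Let $g$ be a bounded density with $|\{g>0\}|<\infty$, and let $\Delta(p_n,g)\to1$. Then $v(p_n)\to v(g)$ and $VE(p_n)\to VE(g)$. Moreover, for suitable $\lambda_n>0$,
\[
\lambda_n^{\alpha-1}I_\alpha(p_n)\to I_\alpha(g)\quad(\alpha>0),\qquad\lambda_n\|p_n\|_\infty\to\|g\|_\infty.
\]
\end{lem}
\begin{proof}
Choose $\lambda_n$ so that $\tilde p_n(x)=\lambda_np_n^\downarrow(\lambda_nx)\le(1+o(1))g^\downarrow(x)$. Both functions have integral one, so $\tilde p_n\to g^\downarrow$ in $L^1$. Together with the upper bound, this gives convergence of the suprema. The $\tilde p_n$ are uniformly bounded and vanish outside a fixed bounded interval. Hence $\int\Phi(\tilde p_n)\to\int\Phi(g^\downarrow)$ for every continuous $\Phi$ with $\Phi(0)=0$.
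\end{proof}

We pass from $\Z^D\times\R$ to $\R$ by the standard map
\begin{equation}\label{emb}
(w,s)\mapsto\ell(w)+s,\qquad\ell(w)=\sum_{i=1}^D\Lambda^iw_i.
\end{equation}
It is additive. On a given bounded set it is injective and measure preserving once $\Lambda$ is large. So it preserves the rearrangements of any fixed number of convolution powers of a compactly supported density.

\subsection{The first construction}
Here we produce sums with one or two density levels. We use negative binomial roots of the geometric law, the discrete analogue of the function $x^{-1/2}$ in \cite{MO}. The next lemma spreads out the geometric weights evenly.

\begin{lem}\label{boxes}
Let $r,\tau\ge1$ be integers, $0<\rho<1$ and $\e>0$. There are finitely supported random vectors $W_0,\dots,W_\tau$ in some $\Z^D$, disjoint sets $B_0,\dots,B_{r\tau}$ and $\lambda>0$, with $|B_m|\le\lambda\rho^m$, such that the following holds. If $k_1+\dots+k_r=m$, a sum of independent copies of $W_{k_1},\dots,W_{k_r}$ lies in $B_m$ and takes each value with probability at most $(1+\e)/(\lambda\rho^m)$.
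\end{lem}
\begin{proof}
Put $M_1=\lfloor\rho K^3\rfloor$ and $M_2=K^3$. Throw $K+k$ balls uniformly into $M_1$ boxes and $K-k$ balls into $M_2$ other boxes, and let $W_k$ list the occupation numbers. The sum in the lemma is the same experiment with $rK+m$ and $rK-m$ balls. Let $B_m$ be its set of outcomes.

With $n$ balls and $M$ boxes there are $\binom{M+n-1}{n}$ outcomes, each of probability at most $n!/M^n$. Thus each outcome in $B_m$ has probability at most $1/b_m$, and $|B_m|/b_m\to1$ as $K\to\infty$, where
\[
b_m=\frac{M_1^{rK+m}M_2^{rK-m}}{(rK+m)!\,(rK-m)!}.
\]
Also $b_m/b_0\to\rho^m$. Take $\lambda=(1+\e/2)b_0$ and $K$ large.
\end{proof}

\begin{thm}\label{flat}
Let $r\ge1$ and $\e>0$.

(a) There is a step density $f$ with $\kappa(f^{*r})\le1+\e$.

(b) If a density $g$ takes at most two positive values, there is a finitely supported density $p$ on some $\Z^D$ with $\Delta(p^{*r},g)\le1+\e$.
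\end{thm}
\begin{proof}
(a) Let $N,N',U$ be independent, where $U$ is uniform on $[0,1)$ and $N,N'$ have generating function $\{(1-\rho)/(1-\rho z)\}^{1/r}$. Put $k=N+N'$ and $V=N+U$. The sums of $r$ copies of $N$ and of $N'$ are independent geometric variables. So the sum of $r$ copies of $(k,V)$ has density
\[
(1-\rho)^2\rho^m\sum_{i=0}^m\omega(s-i)\le(1-\rho)^2\rho^m1_{[0,m+r]}(s)
\]
at $(m,s)$. Here $\omega=1_{[0,1)}^{*r}$, whose integer translates sum to one.

Condition $(k,V)$ on $k\le\tau$, an event of probability $\pi_\tau$. This multiplies the bound by $\pi_\tau^{-r}$. Given $(k,V)$, draw $W_k$ from Lemma \ref{boxes} with tolerance $\e'$. The sum of $r$ copies of $(W_k,V)$ then has density at most $(1+\e')\pi_\tau^{-r}(1-\rho)^2/\lambda$. Its support has measure at most
\[
\lambda\sum_{m\ge0}\rho^m(m+r)=\lambda\,\frac{1+(r-1)(1-\rho)}{(1-\rho)^2}.
\]
The product of the two bounds is at most $1+\e$ if we take $\rho$ close to $1$, then $\tau$ large and $\e'$ small. The map \eqref{emb} gives the required step density.

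(b) For uniform $g$ a point mass will do. Otherwise, let the values of $g$ have ratio $b>1$. Choose $\rho$ so that $\rho/(1-\rho)$ is the measure of the lower level divided by that of the upper level. Put $\beta=1-1/b$. The series
\[
\Big(\frac{1-\beta\rho z}{1-\rho z}\Big)^{1/r}=\exp\Big(\frac1r\sum_{n\ge1}\frac{1-\beta^n}{n}\rho^nz^n\Big)
\]
has nonnegative coefficients. After normalization it is the generating function of a variable $k$. The sum of $r$ copies of $k$ has mass $cb$ at $0$ and mass $c\rho^m$ at $m\ge1$, for a constant $c$.

Condition on $k\le\tau$ and let $p$ be the law of $W_k$. With $C=(1+\e')\pi_\tau^{-r}$, we have $p^{*r}\le Ccb/\lambda$ on a set of at most $\lambda$ points. On the rest of its support, which has at most $\lambda\rho/(1-\rho)$ points, $p^{*r}\le Cc/\lambda$. By \eqref{crit}, $\Delta(p^{*r},g)\le C$.
\end{proof}

\subsection{The second construction}
We next imitate addition in a finite group by addition of integer vectors. The bounds hold at every possible value of the sum.

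\begin{lem}\label{lift}
Let $p$ be a density on a finite abelian group $G$, let $r\ge1$ and $\e>0$. There are a finitely supported random vector $Y$ in some $\Z^D$, a homomorphism $\xi:\Z^D\to G$ and numbers $N_1,\dots,N_r$ with the following properties. For $j\le r$ and independent copies $Y_i$ of $Y$, each fibre of $\xi$ contains at most $N_j$ possible values of $Y_1+\dots+Y_j$, and
\begin{equation}\label{liftb}
P\Big(\sum_{i\le j}Y_i=u,\ \xi(Y_1)=a_1,\dots,\xi(Y_j)=a_j\Big)\le\frac{1+\e}{N_j}\prod_{i\le j}p(a_i)
\end{equation}
for all $u,a_1,\dots,a_j$. If $p$ is uniform on its support, so is $Y$.
\end{lem}
\begin{proof}
Let $\Omega=G\times\{1,\dots,K^3\}$, where $K\to\infty$. Call the first coordinate of a point its mark. Identify multisets in $\Omega$ with vectors in $\Z^\Omega$, and let $\xi$ be the sum of the marks. Let $T$ consist of the $K$-element subsets of $\Omega$ that contain at least $K/(2|G|)$ points of every mark. Define $P(Y=x)=p(\xi(x))/Z$ for $x\in T$, where $Z$ is the normalizing constant.

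A sample of $jK$ independent uniform points of $\Omega$ has a uniformly distributed mark sum, and it has no repetition with probability tending to one. For $j=1$ it also belongs to $T$ with probability tending to one. Therefore
\[
Z\sim\frac{|\Omega|^K}{|G|\,K!},
\]
and the number of sets of size $jK$ in each fibre of $\xi$ is asymptotic to
\[
N_j'=\frac{|\Omega|^{jK}}{|G|\,(jK)!}.
\]
The multisets of size $jK$ that are not sets number $\binom{|\Omega|+jK-1}{jK}-\binom{|\Omega|}{jK}=o(N_j')$.

Fix a sum $u$ of $j$ elements of $T$. Label its $jK$ points and place them at random in a $j\times K$ array. Let $\eta\in G^j$ be the vector of the mark sums of the rows. We claim that, uniformly in $u$, the law of $\eta$ approaches the uniform law on $\{a\in G^j:\sum a_i=\xi(u)\}$.

This is trivial for $j=1$. For $j\ge2$, fix two rows $i\ne l$ and a mark $g\ne0$. Call a column good if its entries in these rows have marks $0$ and $g$, in either order. Reveal the two rows column by column. During the first $\lfloor K/(4|G|)\rfloor$ columns, at least $jK/(4|G|)$ points of each mark remain. So each of these columns is good with conditional probability at least $(4|G|)^{-2}$. The number $n$ of good columns thus tends to infinity in probability, uniformly in $u$.

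Condition on the array up to exchanges of the two entries in good columns. Then
\[
\eta=\eta^0+B\,(ge_i-ge_l),\qquad B\sim\mathrm{Bin}(n,1/2),
\]
where $ge_i$ has $g$ in position $i$ and $0$ elsewhere. The total variation distance between $B$ and $B+1$ tends to zero as $n\to\infty$. Hence the law of $\eta$ is asymptotically invariant under every $ge_i-ge_l$. These vectors generate the finite group $\{a:\sum a_i=0\}$, which proves the claim.

Every representation $u=x_1+\dots+x_j$ with $x_i\in T$ comes from an ordered partition of the labelled points into blocks of size $K$. Different representations come from different partitions. So at most
\[
(1+o(1))\,|G|^{1-j}\,\frac{(jK)!}{(K!)^j}
\]
of them have $\xi(x_i)=a_i$ for all $i$. Multiplication by $Z^{-j}\prod p(a_i)$ bounds the left side of \eqref{liftb} by $(1+o(1))\prod p(a_i)/N_j'$. Take $N_j=(1+\e/2)N_j'$ and $K$ large.
\end{proof}

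\begin{cor}\label{real}
Let $p$ be a density on a finite abelian group, or a finitely supported density on $\Z^D$. For every $r\ge1$ and $\e>0$ there is a step density $f$ with $\Delta(f^{*r},p^{*r})\le1+\e$.
\end{cor}
\begin{proof}
In the first case, summing \eqref{liftb} over all $a$ with $\sum a_i=\xi(u)$ gives
\[
P(Y_1+\dots+Y_r=u)\le(1+\e')N_r^{-1}p^{*r}(\xi(u)).
\]
By \eqref{crit}, this reduces the first case to the second. In the second case, choose $h$ with $\kappa(h^{*r})\le1+\e'$ by Theorem \ref{flat}(a). Then $\Delta(p^{*r}\otimes h^{*r},p^{*r})\le1+\e'$. Apply \eqref{emb} to $p\otimes h$, with $\e'$ small.
\end{proof}

\subsection{The third construction}
This construction separates sums of different lengths. As in the work of Bose and Chowla \cite{BC}, unique factorization of polynomials makes short sums distinct. For the next length we use the following special case of a theorem of Bank, Bary-Soroker and Rosenzweig \cite[Theorem 2.3]{BBR}.

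\medskip\noindent
(BBR) {\it Fix $r\ge2$, and let $P_0\in\F_q[t]$ be monic of degree $4r$. Among the $q^4$ polynomials $P$ with $\deg(P-P_0)\le3$, the number that are products of $r$ irreducible quartics is $q^4/(4^rr!)+O(q^{7/2})$. The implied constant depends only on $r$.}

\begin{thm}\label{switch}
Let $r\ge2$ and $\e>0$, and let $\nu$ be a strictly positive density on a finite set of colours. There are a random vector $Y$, uniform on a finite subset of some $\Z^D$, and a colouring $c$ of this subset, with the following properties. Let $P_j$ be the density of $U_j=Y_1+\dots+Y_j$, where the $Y_i$ are independent copies of $Y$.

(a) For $j<r$, $\kappa(P_j)\le1+\e$.

(b) For $j<r$, $U_j$ determines the multiset $\{c(Y_1),\dots,c(Y_j)\}$.

(c) For all $u$ and all colours $x_1,\dots,x_r$,
\[
P\big(U_r=u,\ c(Y_1)=x_1,\dots,c(Y_r)=x_r\big)\le\frac{1+\e}{|\{P_r>0\}|}\prod_{i\le r}\nu(x_i).
\]
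\end{thm}
\begin{proof}
Let $q>4r$ be a large prime. Let $G$ be the multiplicative group of elements of $\F_q[t]/(t^{4r-3})$ with constant term $1$, so that $|G|=q^{4r-4}$. Send a monic polynomial $P$ of degree $n$ to the class of $t^nP(1/t)$. This map is multiplicative, and it records the $4r-4$ coefficients after the leading one. It is injective in each degree $n\le4r-4$. In degree $4r$ its fibres are the sets in (BBR).

Let $A\subset G$ be the image of the monic irreducible quartics, so that $|A|=(q^4-q^2)/4$. By unique factorization,
\begin{equation}\label{uf}
\text{a product of $j<r$ elements of $A$ determines the multiset of its factors.}
\end{equation}
For $b\in G$, let $\mathcal E_b$ be the family of $r$-element subsets of $A$ with product $b$. By (BBR), $|\mathcal E_b|\le q^4/(4^rr!)+O(q^{7/2})$. The members of $\mathcal E_b$ are pairwise disjoint: otherwise we could cancel a common element and contradict \eqref{uf}.

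At most $4rq^3$ multisets of size $r$ with product $b$ have a repeated element. Indeed, fix all coefficients of the corresponding polynomial except the constant term. A repeated root is then a root of a fixed nonzero derivative, and it determines the constant term.

Colour the elements of $A$ independently with law $\nu$, and fix an ordering of each member of $\mathcal E_b$. By disjointness, the colour vectors of these members are independent. Hoeffding's inequality and $|\mathcal E_b|\le q^4$ show that a given vector $(x_1,\dots,x_r)$ occurs more than $|\mathcal E_b|\prod\nu(x_i)+q^3$ times with probability at most $e^{-2q^2}$. For large $q$, a union bound gives a colouring for which this happens for no $b$ and no vector.

For this colouring, the proportion of the $r$-tuples in $A^r$ with product $b$ and colours $x_1,\dots,x_r$ is at most
\begin{equation}\label{prop}
\frac{r!}{|A|^r}\Big(|\mathcal E_b|\prod_i\nu(x_i)+(4r+1)q^3\Big)\le\frac{1+o(1)}{|G|}\prod_i\nu(x_i),
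\end{equation}
uniformly in $b$ as $q\to\infty$.

Apply Lemma \ref{lift}, with tolerance $\e'$, to the uniform density on $A$. Give $Y$ the colour of $\xi(Y)$. Property (b) follows from \eqref{uf}. For $j<r$, \eqref{liftb} and \eqref{uf} give
\[
\|P_j\|_\infty\le\frac{(1+\e')\,j!}{N_j|A|^j},\qquad|\{P_j>0\}|\le N_j\binom{|A|+j-1}{j}.
\]
This proves (a) when $q$ is large and $\e'$ is small. Finally, (c) follows from \eqref{liftb}, \eqref{prop} and $|\{P_r>0\}|\le N_r|G|$.
\end{proof}

\subsection{The fourth construction}
To obtain more than two levels, we need a sum that almost avoids a small part of a finite group and is nearly uniform on the rest. In this subsection $q\to\infty$ through primes congruent to $11$ modulo $12$.

\begin{lem}\label{hole}
For every $r\ge2$ there are densities $w_q$ on finite abelian groups $G_q$ such that $\gamma=|G_q|\,w_q^{*r}$ satisfies
\begin{equation}\label{mom}
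\frac1{|G_q|}\sum_{z\in G_q}\gamma(z)^\alpha=1+\frac{\alpha-1}{q}+o(1/q),\qquad0<\alpha<3.
\end{equation}
If $r\le3$, then \eqref{mom} holds for all $\alpha>0$, and $\max\gamma=1+1/q$.
\end{lem}
\begin{proof}
Let $x$ be uniform on $\F_q$. For $r=2$ take the law of $x^2$ on $\F_q$. For $r=3$ take the law of $(x,x^2)$ on $\F_q^2$. In the latter case, if $x_1+x_2+x_3=s$ and $y_i=x_i-s/3$, then
\[
x_1^2+x_2^2+x_3^2=s^2/3+2(y_1^2+y_1y_2+y_2^2).
\]
Since $-1$ and $-3$ are nonsquares, $x_1^2+x_2^2$ and $y_1^2+y_1y_2+y_2^2$ are norm forms of $\F_{q^2}$. Each takes the value zero once and every other value $q+1$ times. So $\gamma=1/q$ on a fraction $1/q$ of the group, and $\gamma=1+1/q$ elsewhere. This settles $r\le3$.

For $r\ge4$, let $G_q$ be the additive group of Hermitian $r\times r$ matrices over $\F_{q^2}$, of order $q^{r^2}$. Let $w_q$ be the law of $xx^*$, with $x$ uniform on $\F_{q^2}^r$. Then $w_q^{*r}$ is the law of $MM^*$ for a uniform $r\times r$ matrix $M$. We use three standard facts of finite unitary geometry \cite[Chapter 10]{Tay}.
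\begin{itemize}
\item A Hermitian matrix of corank $d$ is congruent to the diagonal matrix with $r-d$ ones and $d$ zeros.
\item The unitary group in dimension $n$ has order $u_n=q^{n^2}\prod_{i=1}^n(1-(-q)^{-i})$, and there are $u_r/u_d$ orthonormal $(r-d)$-tuples in $\F_{q^2}^r$.
\item A nondegenerate Hermitian space of dimension $d$ has $O(q^{j(2d-3j)})$ totally isotropic subspaces of dimension $j\le d/2$, and none of larger dimension.
\end{itemize}
By the first fact, $\gamma$ has a constant value $\gamma_d$ on the matrices of corank $d$. The product $MM^*$ equals the diagonal representative exactly when the first $r-d$ rows of $M$ are orthonormal and the other $d$ rows span a totally isotropic subspace of their orthogonal complement. Hence
\[
\gamma_0=q^{-r^2}u_r=1+\frac1q+O(q^{-2}),\qquad\gamma_1=\frac{\gamma_0}{q+1},
\]
and in general
\[
\gamma_d\le\frac{\gamma_0}{u_d}\sum_{j\le d/2}O\big(q^{j(2d-3j)}\big)\,q^{2jd}=O(q^{d^2/4}).
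\]
Choosing first the kernel and then a form on the quotient shows that the fraction of matrices of corank $d$ is $O(q^{2d(r-d)+(r-d)^2-r^2})=O(q^{-d^2})$.

The matrix $M$ is invertible with probability $1-O(q^{-2})$. So corank $0$ contributes $\gamma_0^{\alpha-1}(1-O(q^{-2}))$ to \eqref{mom}. Corank $1$ contributes $O(q^{-1-\alpha})$. Corank $d\ge2$ contributes $O(q^{-d^2(1-\alpha/4)})$, which is $o(1/q)$ for $\alpha<3$.
\end{proof}

\begin{thm}\label{single}
Let $g$ be a step density and $r\ge2$. There are densities $p_q$ on finite abelian groups and numbers $\lambda_q>0$ such that
\[
\lambda_q^{\alpha-1}I_\alpha(p_q^{*r})\to I_\alpha(g),\qquad0<\alpha<3.
\]
If $r\le3$, this holds for all $\alpha>0$, and $\lambda_q\|p_q^{*r}\|_\infty\to\|g\|_\infty$.
\end{thm}
\begin{proof}
Let $b_1>\dots>b_k$ be the positive values of $g$, and let $m_l=b_l|\{g=b_l\}|$. For $l<k$, put $n_l=\lfloor q\log(b_l/b_{l+1})\rfloor$ and $\Gamma_l=G_q^{n_l}$. By Lemma \ref{hole}, the function $|\Gamma_l|(w_q^{\otimes n_l})^{*r}$ has mean $\alpha$th power tending to $(b_l/b_{l+1})^{\alpha-1}$ on $\Gamma_l$. Put $\Gamma=\Gamma_1\times\dots\times\Gamma_{k-1}$.

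Give each of the $q$ unit vectors of $(\Z/(r+1)\Z)^q$ a type in $\{1,\dots,k\}$. Do this so that the fraction of type at most $l$ tends to $(m_1+\dots+m_l)^{1/r}$. Define $p_q$ on $(\Z/(r+1)\Z)^q\times\Gamma$ as follows. Choose a unit vector uniformly, and let $a$ be its type. Independently for each $l$, choose the coordinate in $\Gamma_l$ with density $w_q^{\otimes n_l}$ if $a\le l$, and uniformly if $a>l$.

In a sum of $r$ copies, the first component determines the multiset of unit vectors. It therefore determines their largest type $a^*$, and $P(a^*=l)\to m_l$. Given the first component, the other coordinates are independent. The one in $\Gamma_l$ is uniform if $l<a^*$, and has density $(w_q^{\otimes n_l})^{*r}$ otherwise. Thus $|\Gamma|$ times the conditional density has mean $\alpha$th power tending to $(b_{a^*}/b_k)^{\alpha-1}$.

Each value of the first component with $r$ distinct unit vectors has probability $r!/q^r$. The other $O(q^{r-1})$ values have smaller probability and are negligible. With $\lambda_q=b_k|\Gamma|q^r/r!$ we obtain
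\[
\lambda_q^{\alpha-1}I_\alpha(p_q^{*r})\to\sum_{l=1}^km_lb_l^{\alpha-1}=I_\alpha(g).
\]
For $r\le3$ and large $q$ we also have $\lambda_q\|p_q^{*r}\|_\infty=b_k(1+1/q)^{\sum n_l}$, which tends to $b_1$.
\end{proof}

\section{Varextropy of partial sums}
\subsection{Independence of the convolution powers}
Let $\mathcal F_N$ be the class of step densities that vanish outside $[0,N]$ and have total variation at most $N$. The next lemma replaces the shape of the $r$th power while almost preserving the shapes of all lower powers.

\begin{lem}\label{step}
Let $r\ge2$, $N>0$ and $\e>0$, and let $h$ be a step density. There is a finitely supported law $\nu$ on $\R$ with the following property. Let $Y$ and $c$ satisfy (a)--(c) of Theorem \ref{switch} for $\nu$ and $\e$, and let $\Lambda$ in \eqref{emb} be large. Then, for every $X$ with density $f\in\mathcal F_N$ that is independent of $Y$, the step density $\tilde f$ of
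\[
\ell(Y)+c(Y)+X
\]
satisfies
\[
\Delta(\tilde f^{*j},f^{*j})\le1+\e\quad(j<r),\qquad\Delta(\tilde f^{*r},h^{*r})\le(1+\e)^{r+1}.
\]
For $j<r$, the density $\tilde f^{*j}$ has the same rearrangement as $P_j\otimes f^{*j}$.
\end{lem}
\begin{proof}
Put $\delta=\e/(2N)$ and $h_L(x)=h(x/L)/L$. Consider the points $x\in\delta\Z$ for which $h_L$ is positive and constant on $[x,x+N]$. Give them the masses $\nu(x)=\delta h_L(x)/\sigma_L$, where $\sigma_L$ is the normalizing constant. The function $h_L$ has a fixed number of jumps and height $O(1/L)$, so $\sigma_L\to1$ as $L\to\infty$. For large $L$, all $f\in\mathcal F_N$ and all $s$,
\begin{equation}\label{dom}
(\nu*f)(s)\le\frac{h_L(s)}{\sigma_L}\,\delta\sum_{x\in\delta\Z}f(s-x)\le\frac{1+\delta N}{\sigma_L}\,h_L(s)\le(1+\e)h_L(s).
\end{equation}

For $j<r$, property (b) says that $c(Y_1)+\dots+c(Y_j)$ is a function $\tau_j(U_j)$. Therefore
\[
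\tilde f^{*j}(s)=\sum_uP_j(u)\,f^{*j}\big(s-\ell(u)-\tau_j(u)\big).
\]
Property (c) and \eqref{dom} give
\begin{align*}
\tilde f^{*r}(s)&\le\frac{1+\e}{|\{P_r>0\}|}\sum_{u:\,P_r(u)>0}(\nu*f)^{*r}(s-\ell(u))\\
&\le\frac{(1+\e)^{r+1}}{|\{P_r>0\}|}\sum_{u:\,P_r(u)>0}h_L^{*r}(s-\ell(u)).
\end{align*}
If $\Lambda$ exceeds a bound that does not depend on $f\in\mathcal F_N$, the terms of each sum have disjoint supports. Together with property (a), this proves the lemma.
\end{proof}

\begin{thm}\label{indep}
For any step densities $f_1,\dots,f_R$ and any $\e>0$, there is a step density $f$ such that
\[
\Delta(f^{*r},f_r^{*r})\le1+\e,\qquad r=1,\dots,R.
\]
\end{thm}
\begin{proof}
Start with $f_1$, and apply Lemma \ref{step} with $h=f_r$ and tolerance $\e'$ for $r=2,\dots,R$ in turn. At each stage a translate of the current density belongs to some $\mathcal F_N$. By submultiplicativity of $\Delta$, the final bounds are at most $(1+\e')^{R+1}$.
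\end{proof}

\subsection{The joint range of varextropy}
\begin{thm}\label{range}
Let $R\ge1$. As $X$ runs over all random variables with a bounded, compactly supported density, each of the vectors
\[
\Big(\frac{VJ(S_r)}{J^2(S_r)}\Big)_{r=1}^R\qquad\text{and}\qquad\big(VE(S_r)\big)_{r=1}^R
\]
has range exactly $[0,\infty)\times(0,\infty)^{R-1}$. Every point of the range is attained by a nonnegative $X$ with a step density.
\end{thm}
\begin{proof}
Let $\Theta$ denote either $\log(1+v)$ or $VE$. In both cases $\Theta$ is nonnegative, vanishes only for densities that are constant on their support, and satisfies
\begin{equation}\label{add}
\Theta(p\otimes p')=\Theta(p)+\Theta(p').
\end{equation}
It is continuous in $L^1$ on any uniformly bounded family with a common bounded support. For $r\ge2$ the density $f^{*r}$ is continuous, so $\Theta(f^{*r})>0$. This gives one inclusion.

For each $r$, the values $\Theta(h^{*r})$ over step densities $h$ have infimum zero, by Theorem \ref{flat}(a) and Lemma \ref{cont}. They are also unbounded. To see this, apply \eqref{emb} to the product of $n$ Bernoulli$(1/3)$ laws and a uniform law. The law $\mathrm{Bin}(r,1/3)$ is not uniform, so by \eqref{add} the value grows linearly in $n$.

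We prove the following by induction on $R$: for $0<a<b$ there is $N$ such that every $\theta\in[0,b]\times[a,b]^{R-1}$ equals $(\Theta(f^{*r}))_{r\le R}$ for some $f\in\mathcal F_N$. For $R=1$, use the mixtures of a uniform density with a step density for which $\Theta>b$.

Let $R\ge2$. Take $N$ from the induction hypothesis for $[0,b]\times[a/2,b]^{R-2}$. Choose step densities $h_0,h_1$ with $\Theta(h_0^{*R})<a$ and $\Theta(h_1^{*R})>b$. By Lemma \ref{cont}, there is $\e>0$ such that, for all densities $p$,
\begin{align*}
\kappa(p)\le1+\e&\ \Longrightarrow\ \Theta(p)\le a/2,\\
\Delta(p,h_0^{*R})\le(1+\e)^{R+1}&\ \Longrightarrow\ \Theta(p)<a,\\
\Delta(p,h_1^{*R})\le(1+\e)^{R+1}&\ \Longrightarrow\ \Theta(p)>b.
\end{align*}
Let $\nu_0,\nu_1$ be the laws given by Lemma \ref{step} for $h_0,h_1$. Apply Theorem \ref{switch} with $r=R$ to $\nu_0\otimes\nu_1$. This gives $Y$ and a colouring $(c_0,c_1)$, and each $c_i$ satisfies (a)--(c) for $\nu_i$. The numbers $\eta_j=\Theta(P_j)$, $j<R$, lie in $[0,a/2]$. Moreover $\eta_1=0$, because $Y$ is uniform.

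Given $\theta$, the induction hypothesis provides $X$ with density $f\in\mathcal F_N$ such that $\Theta(f^{*j})=\theta_j-\eta_j$ for $j<R$. For $0\le t\le1$ let $f_t$ be the density of
\[
\ell(Y)+(1-t)c_0(Y)+tc_1(Y)+X.
\]
Take one $\Lambda$ that is large enough for all $t$ and all $f\in\mathcal F_N$. As in Lemma \ref{step}, property (b) shows that $f_t^{*j}$ has the same rearrangement as $P_j\otimes f^{*j}$ for $j<R$. By \eqref{add},
\[
\Theta(f_t^{*j})=\theta_j\qquad\text{for all $j<R$ and all $t$.}
\]
The function $t\mapsto\Theta(f_t^{*R})$ is continuous. By Lemma \ref{step}, it is less than $a$ at $t=0$ and greater than $b$ at $t=1$. So it takes the value $\theta_R$.

Each $f_t$ is a finite mixture of translates of $f$, with shifts bounded independently of $t$ and $\theta$. After a translation, all these densities lie in one class $\mathcal F_{N'}$. This completes the induction.
\end{proof}

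\begin{eg}
There is a step density for which $v(S_r)$ alternates between $10^{-6}$ and $10^{6}$ for $r=1,\dots,100$. There is another for which $v(S_r)$ equals the normal value $2/\sqrt3-1$ for all $r\le100$, while $v(S_{101})=10^{-6}$. Since $v$ is scale-free, the same statements hold for sample means.
\end{eg}

\subsection{Arbitrary shapes}
\begin{thm}\label{shapes}
Let $g_1,\dots,g_R$ be bounded, compactly supported densities on $\R$. There are step densities $f_n$ and numbers $\lambda_{n,r}>0$ such that the densities $p_{n,r}(x)=\lambda_{n,r}f_n^{*r}(\lambda_{n,r}x)$ satisfy, for every $r\le R$,
\begin{equation}\label{conv}
I_\alpha(p_{n,r})\to I_\alpha(g_r),\qquad0<\alpha<3.
\end{equation}
Moreover, $p_{n,r}^\downarrow\to g_r^\downarrow$ in $L^1$, and the entropy, varentropy and extropy of $p_{n,r}$ converge to those of $g_r$.

If $r\le3$, or if $g_r$ takes at most two positive values, then \eqref{conv} holds for all $\alpha>0$ and $\|p_{n,r}\|_\infty\to\|g_r\|_\infty$. For such $r$ the varextropies converge too.
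\end{thm}
\begin{proof}
Fix a tolerance and, for each $r$, finitely many orders $\alpha$ in the stated range. Include the supremum where its convergence is claimed.

Averaging $g_r$ over short dyadic intervals gives a step density that approximates these quantities. For $r\ge2$, Theorem \ref{single} then approximates them, up to dilation, by the $r$th power of a discrete density. If $g_r$ has at most two positive values, we use Theorem \ref{flat}(b) instead. By Corollary \ref{real} and Lemma \ref{cont}, the discrete density can be replaced by a step density. By Theorem \ref{indep} and Lemma \ref{cont}, one step density serves for all $r\le R$.

A diagonal choice gives a sequence that works for all rational $\alpha$ in the range, and for the suprema. Since $\log I_\alpha$ is convex in $\alpha$, it works for all $\alpha$ in the range.

Let $Z_n$ and $Z$ have densities $p_{n,r}$ and $g_r$. By \eqref{conv}, the moment generating function of $\log p_{n,r}(Z_n)$ converges to that of $\log g_r(Z)$ on $(-1,2)$. Hence these variables converge in law and in all moments. This gives the entropy and the varentropy, and the extropy is the case $\alpha=2$. Finally,
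\[
|\{p_{n,r}>t\}|=E\Big[\frac{1\{p_{n,r}(Z_n)>t\}}{p_{n,r}(Z_n)}\Big]\to|\{g_r>t\}|
\]
for all but countably many $t>0$. So $p_{n,r}^\downarrow\to g_r^\downarrow$ almost everywhere, and in $L^1$ by Scheff\'e's lemma.
\end{proof}

\begin{rem}
For $r\ge4$, the restriction $\alpha<3$ comes from the matrices of corank two in Lemma \ref{hole}. Theorems \ref{indep} and \ref{range} do not use that lemma.
\end{rem}

\section{A lower bound for differences}
By Plancherel's theorem, $X_1+X_2$ and $X_1-X_2$ have the same extropy. Kova\v c and Rogers \cite[Section 7.1]{KR} showed that the density of a difference can be arbitrarily close to an indicator function in $L^1$. Nevertheless, its scale-free varextropy cannot be small. The trace argument below is borrowed from the eigenvalue method for additive energies; see Schoen and Shkredov \cite{SS}.

\begin{thm}\label{diff}
Let $X_1,X_2$ be i.i.d.\ with density $f$, and suppose that the density $g$ of $X_1-X_2$ belongs to $L^3$. Then
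\[
VJ(X_1-X_2)\ge\big\{(4/3)^{1/6}-1\big\}\,J^2(X_1-X_2).
\]
\end{thm}
\begin{proof}
Adding small normal noise to the $X_i$ changes $g$ arbitrarily little in $L^2$ and $L^3$. We may therefore assume that $f$ is bounded. Then $g$ is bounded, even and positive definite. The kernel $g(x-y)$ defines a positive semidefinite Hilbert--Schmidt operator $\mathcal K$ on $L^2(f\,dx)$, and $\langle\mathcal K1,1\rangle=I_2(g)$. Its largest eigenvalue is thus at least $I_2(g)$, so
\[
I_2(g)^3\le\operatorname{tr}\mathcal K^3=\iint p(x,y)\,g(x)g(y)g(x-y)\,dx\,dy.
\]
Here $p(x,y)=\int f(z)f(z+x)f(z+y)\,dz$ is the density of $(X_1-X_3,X_2-X_3)$. It satisfies
\[
\iint p^2=\iint f(z)f(z')g(z-z')^2\,dz\,dz'=I_3(g).
\]
The sharp Young inequality \cite{Bec}, with all three exponents equal to $3/2$, states that
\[
\iint\phi(x)\phi(y)\phi(x-y)\,dx\,dy\le\frac{\sqrt3}{2}\|\phi\|_{3/2}^3
\]
for $\phi\ge0$. For $\phi=g^2$ the right side is $(\sqrt3/2)I_3(g)^2$. The Cauchy--Schwarz inequality now gives $I_2(g)^3\le(3/4)^{1/4}I_3(g)^{3/2}$, which is the assertion.
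\end{proof}

\begin{rem}
If $X$ has a bounded symmetric density and $r$ is even, then $S_r$ is distributed as a difference of two i.i.d.\ variables. Hence $v(S_r)>0.049$. Asymmetry is therefore essential for the varextropy statement of Theorem \ref{range}.
\end{rem}

\section{Conclusion}
We determined the joint range of the scale-free varextropies of the first $R$ partial sums, and likewise that of their varentropies. For bounded, compactly supported densities, positivity for $r\ge2$ is the only constraint. Any monotonicity property or comparison between sample sizes for either measure therefore needs further assumptions on the distribution. Our densities are supported on many widely separated intervals, so they do not rule out such results under unimodality or log-concavity.

Three questions remain open here. We do not know whether \eqref{conv} extends to $\alpha\ge3$ for arbitrary targets when $r\ge4$. We do not determine the joint range of the unnormalized values $VJ(S_r)$, because our dilations depend on $r$. Finally, we do not claim that the constant in Theorem \ref{diff} is optimal.

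\end{document}
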